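\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\ep{\hfill $\Box$}
\def\Y{{\cal Y}}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}

\title{A Short Proof of the Optimality of CSMA in Multi-Channel\\ Ad-Hoc Networks under Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bonald and Feuillet proved that CSMA stabilizes a multi-channel ad-hoc network whenever the traffic lies in the interior of the capacity region. Their model assumes Poisson flow arrivals, exponential flow sizes, no collisions, and separation of the packet and flow time scales. We give a short proof of this theorem under the same assumptions. We take a weighted sum of log-factorials as Lyapunov function and bound the contributions of arrivals and of departures to its drift in terms of the normalizing constant of the schedule distribution. This constant cancels when the two bounds are added. The proof needs no comparison with maximum weight scheduling and no distinction between small and large queues.
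\\

\noindent
{\bf Keywords:} CSMA, multi-channel network, flow-level stability, partition function, Foster's criterion.
\end{abstract}

\section{Introduction}

Under CSMA (Carrier Sense Multiple Access), a wireless transmitter waits for a random time, listens to a channel, and sends a packet if it hears no conflicting transmission. It knows nothing about the traffic elsewhere. Bonald and Feuillet \cite[Theorem 1]{BF12} showed that this rule is nevertheless optimal in ad-hoc mode, where every flow has its own transmitter. In their collision-free Markovian model with time-scale separation, the numbers of flows form an ergodic process at every load in the interior of the capacity region. The number of channels, the conflict graph of each channel and the positive attempt rates are arbitrary.

We show that this theorem follows from two bounds involving the normalizing constant $Z(x)$ of the schedule distribution, where $x_k$ is the number of flows of class $k$. Let congestion be measured by a weighted sum of the terms $\log x_k!$. Up to additive constants, departures lower this quantity at rate at least $\log Z(x)$, by concavity of the logarithm. Arrivals raise it at rate at most $\log Z(x)-\epsilon\sum_k\log(x_k+1)$ for some $\epsilon>0$, because an extra link multiplies $Z$ by a bounded factor. The net drift thus tends to $-\infty$ with the number of flows, and Foster's criterion applies.

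Section \ref{sec:related} compares this argument with earlier ones. Sections \ref{sec:model} and \ref{sec:packet} recall the model and its packet-level equilibrium. Section \ref{sec:flow} states the theorem and the one lemma that it needs. Section \ref{sec:infra} treats flow-aware CSMA in networks with access points, and section \ref{sec:conc} concludes. The appendix contains the complete proof.

\section{Related work}
\label{sec:related}

The usual way to prove that a queue-based version of CSMA is optimal is to show that it imitates the maximum weight policy of Tassiulas and Ephremides \cite{TE92}. Ni, Tan and Srikant \cite[Proposition 2]{NTS12} do so by proving that, when queues are long, the schedule has nearly maximum weight with high probability. Bonald and Feuillet adapted this argument to flow-level dynamics, first for one channel \cite{BF10} and then for several \cite{BF12}.

Theirs is the only proof of the multi-channel theorem that we know of. It has four steps. First, the stationary weights are bounded above and below by monomial weights, with separate estimates for small and large queues. Second, the schedule is shown to concentrate near the maximum monomial weight outside a finite set of states. Third, another family of weights is introduced to compare the maximum over the schedules available in the current state with the maximum over all schedules. Fourth, the drift of a function of type $x\log x$ is split into a main term and a bounded remainder.

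The second step has a known shortcut. By the Gibbs variational principle, the mean logarithmic weight of the schedule is within an additive constant of the maximum; see Rajagopalan, Shah and Shin \cite{RSS09} and Shah and Shin \cite{SS12}. The logarithm of the normalizing constant is also central to the work of Jiang and Walrand \cite{JW10}. Used in place of the second step, this shortcut leaves the other three to be done.

We borrow from all these sources. The use of Foster's criterion with logarithmic increments is that of \cite{BF10,BF12}. Replacing $x\log x$ by $\log x!$ amounts to taking a discrete primitive of the weight function, as Shneer and Stolyar \cite{ShSt20} do for utility-maximizing allocations. Our bound on departures is the application of Jensen's inequality that underlies the Gibbs principle. Our bound on the effect of an extra link is a form of the classical deletion inequality for hard-core partition functions, see e.g.~\cite{ScSo05}.

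The contribution is to compare both arrivals and departures directly with $Z(x)$, and to deal with a schedule that is unavailable in state $x$ by \emph{adding the links that it needs}. A single chain of inequalities, \eqref{eq:chain} below, then takes the place of the first and third steps, which are the ones that carry the difficulty of having several channels. There is no concentration estimate, and the drift has no remainder.

\section{Model}
\label{sec:model}

The model and its notation are those of \cite{BF12}.

\subsection{Links and channels}

There are $J$ channels and $K$ classes of links. The network state is $x\in\N^K$, where $x_k\ge 0$ counts the links of class $k$. At any time a link is either idle or active on one channel, in which case it sends data at the physical rate $\varphi_k>0$ of its class. Channel $j$ has a loopless conflict graph $G_j=(V_j,E_j)$, whose vertices are the classes allowed to use it. Two links may not be active on channel $j$ together if their classes are equal or adjacent in $G_j$.

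\subsection{Feasible schedules}

A schedule is an array $y\in\{0,1\}^{K\times J}$, in which $y_{kj}=1$ means that a link of class $k$ is active on channel $j$. Write $y_k=\sum_j y_{kj}$. Let $\Y$ be the set of schedules such that, for each $j$, the set $\{k:y_{kj}=1\}$ is an independent set of $G_j$. The schedules feasible in state $x$ are those for which there are enough links:
$$
\Y(x)=\{y\in\Y:\ y_k\le x_k \text{ for all } k\}.
$$

\subsection{Capacity region}

The capacity region consists of the throughput vectors obtained by time sharing between schedules, that is, the vectors
$$
\Big(\varphi_k\sum_{y\in\Y}p(y)y_k\Big)_{k=1,\ldots,K},
$$
where $p$ ranges over the probability distributions on $\Y$.

\section{Packet-level dynamics}
\label{sec:packet}

In this section the state $x$ is held fixed.

\subsection{Random access}

An idle link of class $k$ makes attempts at rate $\nu_k>0$. Each attempt picks channel $j$ with probability $\beta_{kj}$, where $\sum_j\beta_{kj}=1$ and $\beta_{kj}>0$ exactly when $k\in V_j$. The link becomes active on that channel if this creates no conflict; collisions are ignored. It then sends one packet, which takes a mean time $1/\varphi_k$, and returns to the idle state. Set $\alpha_k=\nu_k/\varphi_k$.

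\subsection{Stationary distribution}

For $y\in\Y$, let
$$
a(y)=\prod_{k,j:\,y_{kj}=1}\alpha_k\beta_{kj}>0.
$$
Define the weights of the schedules $y\in\Y(x)$, and their sum, by
\begin{equation}\label{eq:w}
w(x,y)=a(y)\prod_{k=1}^K\frac{x_k!}{(x_k-y_k)!},
\qquad
Z(x)=\sum_{y\in\Y(x)}w(x,y).
\end{equation}

\begin{proposition}[\cite{BF12}]\label{prop}
With exponential backoff times and packet sizes, the stationary distribution of the schedule is $\pi(x,y)=w(x,y)/Z(x)$, $y\in\Y(x)$.
\end{proposition}

\begin{proof}
Let $y,y'\in\Y(x)$ differ only in that $y_{kj}=0$ and $y'_{kj}=1$. The rate from $y$ to $y'$ is $(x_k-y_k)\nu_k\beta_{kj}$ and the reverse rate is $\varphi_k$. Their ratio is $w(x,y')/w(x,y)$, so detailed balance holds. Every schedule communicates with the empty one, which gives uniqueness.
\end{proof}

Class $k$ therefore receives the throughput
\begin{equation}\label{eq:phi}
\phi_k(x)=\varphi_k\sum_{y\in\Y(x)}\pi(x,y)y_k.
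\end{equation}
The flow-level model depends on the packet level only through this formula.

\section{Flow-level dynamics}
\label{sec:flow}

\subsection{Traffic characteristics}

Class-$k$ flows arrive as a Poisson process of rate $\lambda_k$ and have exponential sizes of mean $\sigma_k$. Each flow brings its own link, which disappears when the transfer ends. The traffic intensity of class $k$ is $\rho_k=\lambda_k\sigma_k$.

Time-scale separation means that in state $x$, class $k$ is served at the equilibrium rate \eqref{eq:phi}. The network state is then a Markov process $X(t)$ on $\N^K$ with transitions
$$
x\to x+e_k\ \text{ at rate }\lambda_k,
\qquad
x\to x-e_k\ \text{ at rate }\phi_k(x)/\sigma_k\quad (x_k>0),
$$
where $e_k$ is the $k$th unit vector.

\subsection{Stability region}

\begin{theorem}[Bonald and Feuillet \cite{BF12}]\label{thm}
In the above model with time-scale separation, if $\rho=(\rho_1,\ldots,\rho_K)$ is an interior point of the capacity region, then $X(t)$ is ergodic.
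\end{theorem}

The proof, given in the appendix, uses the Lyapunov function
\begin{equation}\label{eq:F}
F(x)=\sum_{k=1}^K\frac{\sigma_k}{\varphi_k}\log (x_k!).
\end{equation}
For $u\in\R_+^K$ and a schedule $y$, we write $u^y=\prod_k u_k^{y_k}$, with $0^0=1$, and we write $u+1$ for the vector with components $u_k+1$. The effect of arrivals on $F$ is controlled by the following bound, also proved in the appendix. It holds for every schedule in $\Y$, feasible in state $x$ or not.

\begin{lemma}\label{lem}
Let $C=\max_{y\in\Y}(\alpha+1)^y/a(y)$. For all $x\in\N^K$ and $y\in\Y$,
$$
(x+1)^y\le C\,Z(x).
$$
\end{lemma}

Apart from Jensen's inequality, the only outside result that we use is Foster's criterion \cite{MT93}, in the following form. Consider an irreducible Markov process on a countable set, with transition rates $q(x,x')$, bounded total jump rate, and finitely many transitions out of each state. The process is ergodic if there is a function $F\ge0$ whose drift
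$$
\Delta F(x)=\sum_{x'\ne x}q(x,x')\big(F(x')-F(x)\big)
$$
is at most $-1$ outside a finite set.

\section{Infrastructure-based networks}
\label{sec:infra}

In the infrastructure mode of \cite{BF12}, access point $i$ serves a set $D_i$ of downlink classes and transmits on at most one channel at a time. The constraints $\sum_{k\in D_i}y_k\le1$ are then added to the definition of $\Y$, and hence to that of the capacity region. Under \emph{flow-aware} CSMA, each flow makes its own attempts, so Proposition \ref{prop} holds for this smaller set of schedules.

The appendix uses only two properties of the constraints: a link may transmit when all others are idle, and removing a link never violates a constraint. Both still hold. The same proof therefore gives the other optimality result of \cite{BF12}: with the traffic model of section \ref{sec:flow} and time-scale separation, flow-aware CSMA is stable in the interior of the capacity region.

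\section{Conclusion}
\label{sec:conc}

Under time-scale separation, the optimality of multi-channel CSMA in ad-hoc mode comes from the cancellation of $\log Z(x)$ between arrivals and departures. The resulting drift bound \eqref{eq:final} has explicit constants and is valid in every state. The argument needs the schedule to be in equilibrium, so it does not address the conjecture of \cite{BF12} on stability without time-scale separation.

\appendix

\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem}}
Label the links present in state $x$. A \emph{configuration} declares each link either idle or active on some channel, subject to the constraints of the model. Its weight is a product over the links, with a factor $1$ for an idle link and a factor $\alpha_k\beta_{kj}$ for a class-$k$ link active on channel $j$. A schedule $y\in\Y(x)$ comes from exactly $\prod_k x_k!/(x_k-y_k)!$ configurations, each of weight $a(y)$. Thus $Z(x)$ is the total weight of the configurations.

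Now add a link of class $k$. Any configuration of the enlarged network consists of a configuration of the old links and a status for the new link. The factors of all possible statuses sum to $1+\sum_j\alpha_k\beta_{kj}=\alpha_k+1$, so
$$
Z(x+e_k)\le(\alpha_k+1)Z(x).
$$

Given $y\in\Y$, add $y_k$ links of each class $k$, and call the resulting state $x'$. Then $y\in\Y(x')$. Since $(x_k+y_k)!/x_k!\ge(x_k+1)^{y_k}$, we get
\begin{equation}\label{eq:chain}
a(y)(x+1)^y\le w(x',y)\le Z(x')\le(\alpha+1)^yZ(x).
\end{equation}
Dividing by $a(y)$ proves the lemma.
\ep

\paragraph{Proof of Theorem \ref{thm}}
Since $\rho$ is an interior point, every $\lambda_k$ is positive. Also $0<\phi_k(x)\le J\varphi_k$ when $x_k>0$. Hence $X(t)$ is irreducible and has bounded rates. The drift of the nonnegative function \eqref{eq:F} is exactly
\begin{equation}\label{eq:drift}
\Delta F(x)=\sum_{k}\frac{\rho_k}{\varphi_k}\log(x_k+1)-\sum_{k:x_k>0}\frac{\phi_k(x)}{\varphi_k}\log x_k.
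\end{equation}

\emph{Arrivals.} For some $\epsilon>0$, the vector $\rho+\epsilon\varphi$ lies in the capacity region. That is, there is a probability distribution $p$ on $\Y$ with $\rho_k/\varphi_k+\epsilon=\sum_y p(y)y_k$ for all $k$. By Lemma \ref{lem},
\begin{equation}\label{eq:arr}
\sum_{k}\Big(\frac{\rho_k}{\varphi_k}+\epsilon\Big)\log(x_k+1)
=\sum_{y\in\Y}p(y)\log\big((x+1)^y\big)\le\log\big(C\,Z(x)\big).
\end{equation}

\emph{Departures.} For $y\in\Y(x)$, we have $y_k=0$ whenever $x_k=0$, so $x^y\ge1$. Moreover $w(x,y)\le a(y)x^y$ by \eqref{eq:w}. Put $A=\sum_{y\in\Y}a(y)$. By \eqref{eq:phi} and Jensen's inequality,
\begin{equation}\label{eq:dep}
-\sum_{k:x_k>0}\frac{\phi_k(x)}{\varphi_k}\log x_k
=\sum_{y\in\Y(x)}\pi(x,y)\log\frac1{x^y}
\le\log\sum_{y\in\Y(x)}\frac{\pi(x,y)}{x^y}
\le\log\frac{A}{Z(x)}.
\end{equation}

Adding \eqref{eq:arr} and \eqref{eq:dep} and using \eqref{eq:drift}, we obtain, in every state $x$,
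\begin{equation}\label{eq:final}
\Delta F(x)\le\log(AC)-\epsilon\sum_{k}\log(x_k+1).
\end{equation}
The right-hand side is at most $-1$ outside a finite set, so $X(t)$ is ergodic by Foster's criterion.
\ep

\end{document}
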